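# The Overshoot of Output Feedback with Contraction Metrics: A Sharp Law in the Number of Unmeasured States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control contraction metric bounds the overshoot of state feedback, and an observer contraction metric bounds that of an estimator. We determine how much overshoot the pair guarantees for output feedback. We consider smooth systems with additive inputs and exact linear measurements, whose metrics are uniformly bounded with rate $\lambda$, and whose output level sets are geodesically convex. Suppose $d$ states are unmeasured, and the output velocity is $L$-Lipschitz in them. For fixed $d$ and a fixed bound greater than one on the conditioning of the metrics, the least overshoot that causal controllers can guarantee at rate $\lambda/2$ is, in the worst case, of exact order $(1+L/\lambda)^{1-1/d}$. The lower bound holds even with metrics arbitrarily close to the identity. For $d=1$ no Lipschitz bound is needed, and the full rate $\lambda$ is attained. The controllers are hybrid, and use the derivative of the output unless the observer metric is state-independent.

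## I. Introduction

A stabilizing state feedback and a good state estimate do not by themselves solve a nonlinear output-feedback problem. Stabilizability and complete uniform observability give semiglobal stabilization [2], but global stabilization can be impossible [3]. Global designs therefore use more structure, such as linearity in the unmeasured states [4], or a relation between the feedback and the convergence of the observer [5].

Contraction analysis [6] supplies such structure through pointwise matrix inequalities. A control contraction metric (CCM) makes every trajectory stabilizable by state feedback [7]. A dual inequality, together with geodesic convexity of the output level sets, gives an observer [8], [9]. In each problem the overshoot depends only on the upper and lower bounds of the metric.

Manchester and Slotine [1] proposed to combine the two designs by certainty equivalence. In their jet engine example they relate the transient to the bounds on the metrics, associating metrics near the identity with small overshoot. Their stability argument does not quantify this, and it implicitly needs some uniform continuity of the feedback. We do not rely on it. The closest quantitative result we know is due to Gokhale, Proskurnikov, Kawano and Bullo [10, Theorem 3]. For a contracting observer and a globally Lipschitz contracting feedback, they bound the overshoot by a quantity linear in the Lipschitz constant of the feedback.

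In this paper we ask how much overshoot the two metrics guarantee when the controller may be chosen freely. The answer depends on the number $d$ of unmeasured states and on the Lipschitz constant $L$ of $\dot y$ with respect to them. Under the assumptions of Sections II and III:

- For $d=1$ the metric bounds alone control the overshoot, with no growth condition on the system (Theorem 1).
- For every $d$, overshoot of order $(1+L/\lambda)^{1-1/d}$ is achievable at rate $\lambda/2$ (Theorem 2).
- No causal controller improves this order in the worst case, even if both metrics are as close to the identity as we please (Theorems 3 and 4).

Thus linear dependence on $L$ can always be improved, and dependence on $L$ can be removed altogether exactly when $d=1$.

Several of our tools have precedents. Trying candidates in a prescribed order comes from switching adaptive control [11], [12], and supervised banks of observers appear in [13]. Ho, Le, Doyle and Yue [14] bound control performance by the total movement of a model consistent with the data. Our rule for $d=1$ adapts the expanding zigzag of linear search [15]. The exponent $1-1/d$ is that of the shortest tour through points in a cube [16]. Hiding a small favourable region from an algorithm is a standard lower-bound method, used for control in [17]. The difficulty here is to do so in a known plant that has both metrics, and we achieve it with the lifted metric of Eisenhart [18].

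## II. Preliminaries

We study the system
$$\dot x=f(x,t)+B(t)u,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $f,B$ smooth. A prime denotes transposition. The matrix $C$ is constant and normalized so that $CC'=I$. The number of unmeasured states is $d=n-p\ge1$, and the affine sets $\{x:Cx=y\}$ are called *fibres*.

Let $A=\partial f/\partial x$. The system has *coupling at most $L$* if
$$|CA(x,t)\delta|\le L|\delta|\quad\text{for all }x,t\text{ and all }\delta\in\ker C. \tag{2}$$
Any global Lipschitz constant of $f$ is such a bound, but (2) constrains only one block of the Jacobian.

A *target* is a solution $(x^\star,u^\star)$ of (1) on $[0,\infty)$ with $u^\star$ continuous. We write $e_0=|x(0)-x^\star(0)|$.

A *controller* is any rule that, knowing the system and the target, determines a locally integrable input on $[0,t]$ from the output on $[0,t]$. We require only that the closed loop have a unique solution on each interval $[0,t]$ from each initial state. There is no restriction on memory, gain or continuity.

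Given the rate $\lambda$ of the metrics below, the *overshoot* of a controller is the least $K\le\infty$ such that
$$|x(t)-x^\star(t)|\le Ke^{-\lambda t/2}e_0\quad\text{for all }x(0)\text{ and }t\ge0 .$$
For a signal $w$ we abbreviate $|w|_\lambda=e^{\lambda t}|w(t)|$. We often omit the time argument of $f$.

## III. Control and Observer Contraction Metrics

The following are the hypotheses used in [1].

**Definition 1.** System (1) is *admissible* with rate $\lambda>0$ if there are smooth symmetric matrices $W_c(x,t)$, $W_o(x,t)$, both between $\alpha_1I$ and $\alpha_2I$ with $\alpha_1>0$, and smooth scalars $\rho_c(x,t),\rho_o(x,t)\ge0$, such that for all $x,u,t$
$$-\dot W_c+AW_c+W_cA'-\rho_cBB'\le-2\lambda W_c, \tag{3}$$
$$\dot W_o+A'W_o+W_oA-\rho_oC'C\le-2\lambda W_o, \tag{4}$$
and any two points of a fibre are joined by a minimal $W_o$-geodesic lying in that fibre. Dots denote derivatives along (1). We put $\kappa=\sqrt{\alpha_2/\alpha_1}$.

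Let $D_c$ and $D_o$ be the Riemannian distances at time $t$ for the metrics $\alpha_2W_c^{-1}$ and $W_o/\alpha_1$. Both satisfy
$$|a-b|\le D(a,b)\le\kappa|a-b|. \tag{5}$$

### A. Construction of the Control Signal

We use the open-loop form of the CCM theorem [7, Theorem 1], and recall its short proof.

**Lemma 1.** For an admissible system, any $t_0$ and any $z(t_0)$, there is a continuous input on $[t_0,\infty)$ under which the solution of $\dot z=f(z)+Bu$ satisfies
$$D_c(z(t),x^\star(t))\le e^{-\lambda(t-t_0)}D_c(z(t_0),x^\star(t_0)).$$

*Proof.* Let $G=-\frac12\rho_cB'W_c^{-1}$. Starting from a minimal geodesic $c(t_0,\cdot)$ from $x^\star(t_0)$ to $z(t_0)$, solve
$$\partial_tc(t,s)=f(c(t,s))+B\Big(u^\star+\int_0^sG(c,t)\,c_s\,ds\Big).$$
This is an ordinary differential equation in $C^1([0,1],\mathbb R^n)$, Lipschitz on bounded sets. We have $c(t,0)=x^\star(t)$ and $\partial_tc_s=(A+BG)c_s$. By (3), the metric length of $c_s$ decays at rate $\lambda$. Hence $c$ exists for all time, and we take $z=c(t,1)$. ∎

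### B. Construction of an Observer

Let $H=W_o^{-1}C'(CW_o^{-1}C')^{-1}$. Then $H\nu$ is the solution of $Cw=\nu$ with least $W_o$-norm, and $I-HC$ is the $W_o$-orthogonal projection onto $\ker C$. Therefore $\|H\|\le\kappa$ and $\|I-HC\|\le\kappa$.

By an *observer* we mean a solution of
$$\dot\xi=f(\xi)+Bu+H(\xi,t)\nu,\qquad \nu=\dot y-C\big(f(\xi)+Bu\big), \tag{6}$$
started on the current fibre. This is the reduced-order observer of [8], written for a general metric. Note that $\nu=C(f(x)-f(\xi))$.

**Lemma 2.** For an admissible system with piecewise continuous input, every observer satisfies $C\xi=y$, and the true state is an observer. For any two observers, $e^{\lambda t}D_o(\xi_1,\xi_2)$ is nonincreasing.

*Proof.* The first claim follows from $CH=I$, and the second because $\nu=0$ when $\xi=x$.

Suppose $\xi_1\ne\xi_2$ at time $t$. Let $w_1,w_2$ be their correction terms $H\nu$, and let $\gamma$ be a minimal geodesic joining them within the fibre. The curve
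$$\gamma(s)+h\big[f(\gamma(s))+Bu+(1-s)w_1+sw_2\big]$$
has endpoints within $o(h)$ of $\xi_1(t+h)$ and $\xi_2(t+h)$. Differentiate its length, measured at time $t+h$, at $h=0$.

The field $f+Bu$ and the time dependence of the metric contribute at most $-\lambda D_o$, by (4) and $C\gamma_s=0$. Since $\gamma$ is a geodesic, $w_1$ and $w_2$ contribute only boundary terms. These vanish because each $w_i$ is $W_o$-orthogonal to $\ker C$. So the upper right derivative of $D_o$ is at most $-\lambda D_o$. ∎

In particular, observers exist for as long as $x$ does.

### C. Interconnection

Both of our controllers keep one *active* observer $\xi$ and a model $\dot z=f(z)+Bu$. They start from
$$\xi(0)=z(0)=x^\star(0)+C'\big(y(0)-Cx^\star(0)\big). \tag{7}$$
This is the orthogonal projection of $x^\star(0)$ onto the initial fibre, so it is within $e_0$ of both $x(0)$ and $x^\star(0)$.

At *reset times* $t_1<t_2<\cdots$, the controller may move or replace the active observer, and it then sets $z=\xi$. From each reset to the next, beginning at $t_0=0$, it applies the input that Lemma 1 gives for $z$.

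Let $J(t)$ be the sum of $e^{\lambda t_k}|z(t_k)-z(t_k^-)|$ over the resets in $(0,t]$. Define also
$$\Lambda(t)=\max\{\|A(w,t)\|:\ |w-\xi(t)|\le1+|\xi(t)-z(t)|\},$$
which is known to the controller.

**Lemma 3.** Any such controller satisfies
$$|x-x^\star|_\lambda\le|x-\xi|_\lambda+|\xi-z|_\lambda+\kappa(e_0+J). \tag{8}$$
If $t_k$ is the latest reset and $\int_{t_k}^t(\lambda+\Lambda)\le\frac12$, then
$$|\xi-z|_\lambda\le2\kappa\int_{t_k}^te^{\lambda s}|\nu(s)|\,ds. \tag{9}$$

*Proof.* Lemma 1 and (5) give $e^{\lambda t}D_c(z,x^\star)\le\kappa(e_0+J)$, which implies (8). Between resets, $\frac d{dt}|\xi-z|\le\Lambda|\xi-z|+\kappa|\nu|$. Grönwall's inequality and $e^{1/2}<2$ give (9). ∎

It remains to choose the resets so that $J$ stays small.

## IV. Separation with One Unmeasured State

When $d=1$ the fibres are lines. The controller searches along them, taking steps equal to the prediction errors that it observes.

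It stores a unit vector $q\in\ker C$ and two numbers $\sigma,a$, both initially zero. A reset occurs as soon as
$$\int_{t_k}^t(\lambda+\kappa\Lambda)=\tfrac18\qquad\text{or}\qquad|\xi-z|=\tfrac12 .$$
At a reset, with $\mu=|\xi-z|(t^-)$, the controller does the following:

1. It moves $\xi$ to $\xi+\mu q$, and sets $z=\xi$.
2. It increases $\sigma$ by $e^{\lambda t}\mu$.
3. If now $\sigma>(\kappa+2)a$, it replaces $q$ by $-q$ and sets $a=\sigma$.

**Theorem 1.** Let (1) be admissible with $d=1$. No bound of the form (2) is assumed. For every target and initial state, this controller gives
$$|x(t)-x^\star(t)|\le5\kappa^2(\kappa+2)^4\,e^{-\lambda t}e_0\qquad\text{for all }t\ge0 .$$

*Proof.* We work on the maximal interval on which the closed loop is defined. We first show that a step never carries the observer past the true state. For this it suffices that, at all times and for left limits,
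$$|\xi-z|\le|x-\xi|. \tag{10}$$

Fix $t$ and let $\Delta=|x-\xi|$ at that time. If $\Delta\ge\frac12$, then (10) follows from the reset rule. Suppose $\Delta<\frac12$. We have
$$\tfrac d{dt}(x-\xi)=(I-HC)\big(f(x)-f(\xi)\big),$$
whose norm is at most $\kappa\Lambda|x-\xi|$ while $|x-\xi|\le1$. Grönwall's inequality, run backwards, gives $|x-\xi|\le e^{1/8}\Delta<1$ throughout the interval since the latest reset. On that interval $|\nu|\le\Lambda e^{1/8}\Delta$. So (9) gives $|\xi-z|\le\frac14e^{1/8}\Delta$, proving (10).

Between resets, $x-\xi$ cannot pass through zero, by uniqueness of solutions of (6). Hence there is a fixed unit vector $q^\star$ such that $x-\xi$ is always a nonnegative multiple of $q^\star$.

Put $E=e^{\lambda t}D_o(x,\xi)$ and $E_0=\kappa e_0$, so that $E(0)\le E_0$. By Lemma 2, $E$ does not increase between resets. A step raises $E$ by at most $\kappa$ times the increment of $\sigma$. Thus
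$$E\le E_0+\kappa\sigma. \tag{11}$$
By geodesic convexity, $D_o$ is the metric length of a segment of the fibre. So a step with $q=q^\star$ lowers $E$ by at least the increment of $\sigma$.

Call a maximal sequence of steps with the same $q$ a *run*. During a run, $a$ is the value of $\sigma$ at its start.

In a run with $q=q^\star$ we have $0\le E\le E_0+\kappa a-(\sigma-a)$, that is,
$$\sigma\le E_0+(\kappa+1)a. \tag{12}$$
The run ends only if $\sigma>(\kappa+2)a$. This forces $a<E_0$, and then $\sigma\le(\kappa+2)E_0$.

Every run with $q=-q^\star$ therefore has $a\le(\kappa+2)E_0$. Before each of its steps, $\sigma\le(\kappa+2)^2E_0$. By (10) and (11), the step adds at most $E_0+\kappa\sigma$. So $\sigma\le(\kappa+2)^3E_0$ throughout such a run.

It follows that every run with $q=q^\star$ has $a\le(\kappa+2)^3E_0$. By (12), $\sigma\le(\kappa+2)^4E_0$ at all times.

At a reset $z$ jumps by at most $2\mu$, so $J\le2\sigma$. Now (8), (10) and (11) give
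$$|x-x^\star|_\lambda\le2E+\kappa(e_0+2\sigma)\le3\kappa e_0+4\kappa\sigma\le5\kappa^2(\kappa+2)^4e_0 .$$

Finally, these estimates bound $x,\xi,z$, and hence $\Lambda$, on bounded time intervals. So resets of the first kind do not accumulate. Each reset of the second kind adds at least $\frac12$ to $\sigma$, so there are finitely many of them. The closed loop is therefore defined for all $t\ge0$. ∎

## V. Separation with Several Unmeasured States

For $d\ge2$ a search can pass beside the true state without meeting it. We therefore search a grid, and balance the length of the search against the error left by the mesh.

Assume (2) and fix an integer $N\ge1$. Identify $\ker C$ isometrically with $\mathbb R^d$, and cut $[-1,1]^d$ into $N^d$ equal cubes. List their centres $\theta_1,\dots,\theta_{N^d}$ in serpentine order, so that consecutive centres are $2/N$ apart. Every point of $[-1,1]^d$ is within $\sqrt d/N$ of a centre.

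The observer $\xi_0$ started from (7) runs forever and is never moved. A *timer reset* occurs whenever $\int_{t_k}^t(\lambda+L+\Lambda)=\frac12$.

Initially $\xi_0$ is active. It remains so until the first timer reset at which $z\ne\xi_0$. The controller then sets $R=|\xi_0-z|_\lambda$, evaluated just before that reset, and begins a *round*.

A round beginning at time $\tau$ launches the observers
$$\xi_j(\tau)=\xi_0(\tau)+Re^{-\lambda\tau}\theta_j,\qquad j=1,\dots,N^d,$$
and makes them active in order.

Suppose the active observer was activated at time $t_a$. Its *score* $S(t)$ is the current value of $|\xi-z|_\lambda$, plus the values this quantity had just before each timer reset since $t_a$. The score is continuous and starts at zero. The observer is *rejected* when
$$S(t)=\frac RN\Big(1+2\kappa^2\sqrt d\,L\,(t-t_a)\Big). \tag{13}$$
A rejection causes a reset at which the next observer becomes active. If the last one is rejected, $R$ is doubled and a new round begins.

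**Theorem 2.** Let (1) be admissible with coupling at most $L$. For every target and initial state, this controller gives
$$|x(t)-x^\star(t)|\le26\kappa^5\sqrt d\,\Big(N^{d-1}+\frac{Lt}N\Big)e^{-\lambda t}e_0 . \tag{14}$$
With $N=\lfloor(1+L/\lambda)^{1/d}\rfloor$, its overshoot is at most $52\kappa^5\sqrt d\,(1+L/\lambda)^{1-1/d}$.

*Proof.* Since $x$ and $\xi$ lie on the same fibre, (2) gives $|\nu|\le L|x-\xi|$. By Lemma 2, $|x-\xi_0|_\lambda\le\kappa e_0$ at all times.

The time between resets is at most $1/(2L)$. Hence (9) gives $|\xi_0-z|_\lambda\le\kappa^2e_0$ before the first round. In particular, the first radius $R$ is at most $\kappa^2e_0$. If no round ever begins, then $J=0$ and (14) follows from (8).

Consider a round with $R\ge\kappa e_0$. Then $x(\tau)-\xi_0(\tau)$ lies in $Re^{-\lambda\tau}[-1,1]^d$. By Lemma 2, some $j$ satisfies
$$|x-\xi_j|_\lambda\le\kappa\sqrt d\,R/N\qquad\text{for all }t\ge\tau .$$
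If this observer becomes active, summing (9) shows that its score is at most $2\kappa^2\sqrt d\,L(t-t_a)R/N$. So it is never rejected, and the round is the last one.

Every radius is therefore at most $\bar R=2\kappa^2e_0$. Since the radii double, their sum is at most $2\bar R$.

Within a round, Lemma 2 also gives
$$|\xi_{j+1}-\xi_j|_\lambda\le2\kappa R/N,\qquad|\xi_j-\xi_0|_\lambda\le\kappa\sqrt d\,R\qquad(j\ge1). \tag{15}$$

A jump of $z$ is at most the value of $|\xi-z|$ just before it, plus the distance between the outgoing and incoming observers. Thus $J+|\xi-z|_\lambda$ is at most the sum of three quantities:

- The first radius, which is at most $\bar R$.
- The scores. The periods of activity are disjoint, so by (13) the scores total at most $2\bar RN^{d-1}+2\kappa^2\sqrt d\,\bar R\,Lt/N$.
- The weighted distances between successive active observers. Passing through $\xi_0$ between rounds and using (15), these total at most $4\kappa\bar RN^{d-1}+4\kappa\sqrt d\,\bar R$.

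With $Q=N^{d-1}+Lt/N\ge1$, this gives
$$J+|\xi-z|_\lambda\le11\kappa^2\sqrt d\,\bar R\,Q .$$
Also $|x-\xi|_\lambda\le\kappa e_0+\kappa\sqrt d\,\bar R$. Substituting in (8) proves (14).

There are finitely many rejections. The states are bounded on bounded intervals, so timer resets do not accumulate, and the closed loop is defined for all time.

For the stated $N$ we have $\frac12(1+L/\lambda)^{1/d}\le N\le(1+L/\lambda)^{1/d}$. Hence
$$Q\le(1+L/\lambda)^{1-1/d}(1+2\lambda t).$$
The last claim follows from $1+2\lambda t\le2e^{\lambda t/2}$. ∎

The choice $N=1$ gives a bound linear in $L$, as a cascade estimate would. The optimized choice runs at most $2+L/\lambda$ observers at once.

## VI. Worst-Case Example: A Hidden Well

We now show that the search cannot be avoided. Rescaling time multiplies $L$ and $\lambda$ by the same factor, so we take $\lambda=\frac12$ in this section and the next.

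The examples have state $x=(r,b,v)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$ and dynamics
$$\dot r=-r+g(b,v),\qquad\dot b=-b+\Gamma v,\qquad\dot v=u,\qquad y=(r,v), \tag{16}$$
with $\Gamma>0$ and $g$ smooth. The target is the origin.

Outside a well around $b=0$, the function $g$ will be large and independent of $b$. A controller must then either tolerate growth of $r$, or move $b$ blindly until it finds the well.

**Lemma 4.** Suppose that for $|b|\ge2$ we have
$$g(b,v)=g_0(v)\ge\max\{L,\ \beta\Gamma|v|\},$$
where $L,\beta>0$. For every controller and every integer $N\ge2$, there are an initial state with $0<|x(0)|\le13\sqrt d\,N$ and a time $t\le1$ such that
$$r(t)\ge e^{-1}\min\{L,\ \beta(N^d-1)\}.$$

*Proof.* Consider the initial states $(0,b_0,0)$ with $b_0\in P=\{13,26,\dots,13N\}^d$. For each, let $\tau(b_0)$ be the first time in $[0,1]$ at which $|b|=2$, or $1$ if there is none. Choose $b_0$ with the largest value $\tau$. Along its solution,
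$$b(t)=e^{-t}\big(b_0-\gamma(t)\big),\qquad\gamma(t)=-\Gamma\int_0^te^sv(s)\,ds,$$
and
$$e^\tau r(\tau)=\int_0^\tau e^sg_0(v(s))\,ds\ge\max\big\{L(e^\tau-1),\ \beta\,\operatorname{length}(\gamma|_{[0,\tau]})\big\}.$$
If $\tau=1$, the first term gives the result.

Let $\tau<1$, and suppose some $b_1\in P$ satisfies $|b_1-\gamma(t)|>2e^t$ on $[0,\tau]$. Replacing $b(t)$ by $e^{-t}(b_1-\gamma(t))$ gives a solution of (16) on $[0,\tau]$ with the same input and output. By causality and uniqueness, it is the closed-loop solution from $(0,b_1,0)$. Then $\tau(b_1)>\tau$, a contradiction.

So $\gamma$ comes within $2e<6$ of every point of $P$ by time $\tau$. The balls of radius $6$ about these points are at least $1$ apart. Hence $\gamma$ has length at least $N^d-1$ on $[0,\tau]$. ∎

To verify admissibility we use a smooth form of Finsler's lemma. Let $Q(x)$ be smooth and symmetric, and let $\Pi$ be an orthogonal projection. If $\eta'Q\eta\le-c|\eta|^2$ on $\ker\Pi$ for a constant $c>0$, then completing the square gives
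$$Q-\rho\Pi\le0\qquad\text{with}\qquad\rho=1+(1+1/c)\operatorname{tr}Q^2 .$$

In (16), both $BB'$ and $C'C$ are orthogonal projections. On $\ker C$ we have $\delta'(A+A')\delta=-2|\delta|^2$. Hence (4) holds with $W_o=I$, for which the fibres are geodesically convex.

For (3), it suffices to find $W_c$, independent of $v$ and bounded above and below, such that
$$\eta'(-\dot W_c+AW_c+W_cA')\eta\le-\tfrac32\,\eta'W_c\eta\qquad\text{for all }\eta=(\eta_r,\eta_b,0). \tag{17}$$

Fix a smooth radial function $\psi$ on $\mathbb R^d$, nondecreasing in $|b|$, which vanishes near $0$, equals $1$ for $|b|\ge2$, and has $|\nabla\psi|\le1$.

**Theorem 3.** Let $d\ge1$, $L>0$ and $0<\varepsilon\le\frac16$. System (16) with
$$g(b,v)=L\psi(b)+\frac L{2\varepsilon}|v|^2,\qquad\Gamma=\frac L\varepsilon,$$
has coupling at most $L$. It is admissible with rate $\lambda=\frac12$, with $W_o=I$ and $\|W_c-I\|\le3\varepsilon$. For every controller there are an initial state $x(0)\ne0$ and a time $t\le1$ with
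$$|x(t)|\ge\frac{\sqrt\varepsilon}{150\sqrt d}\,(1+L/\lambda)^{1-1/d}\,|x(0)|. \tag{18}$$

*Proof.* The coupling bound holds because $|\partial g/\partial b|\le L$. Take
$$W_c=\begin{bmatrix}1-2\varepsilon\psi&0&-\varepsilon\nabla\psi'\\0&I&0\\-\varepsilon\nabla\psi&0&I\end{bmatrix},$$
which is independent of $v$ and within $3\varepsilon$ of $I$.

For $\eta=(\eta_r,\eta_b,0)$ we have
$$W_c\eta=\big((1-2\varepsilon\psi)\eta_r,\ \eta_b,\ -\varepsilon\eta_r\nabla\psi\big).$$
In $\eta'AW_c\eta$, the $r$ equation contributes the cross term $L\eta_r\nabla\psi'\eta_b$, and the $b$ equation contributes its negative. What remains is
$$\eta'AW_c\eta=-\eta'W_c\eta-L\eta_r^2\,v'\nabla\psi .$$
On the other hand,
$$\eta'\dot W_c\eta=2\varepsilon\eta_r^2\,b'\nabla\psi-2L\eta_r^2\,v'\nabla\psi .$$
The terms containing $L$ cancel again, leaving
$$\eta'(-\dot W_c+AW_c+W_cA')\eta=-2\eta'W_c\eta-2\varepsilon\eta_r^2\,b'\nabla\psi .$$
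Since $b'\nabla\psi\ge0$, this proves (17).

If $L<1$, then (18) holds at $t=0$. Let $L\ge1$. For $|b|\ge2$,
$$g=\Gamma\big(\varepsilon+\tfrac12|v|^2\big)\ge\max\{L,\ \sqrt{2\varepsilon}\,\Gamma|v|\}.$$
Apply Lemma 4 with $\beta=\sqrt{2\varepsilon}\le1$ and $N=\lceil(1+L)^{1/d}\rceil\le2(1+2L)^{1/d}$. Since $N^d-1\ge L$, we obtain
$$\frac{|x(t)|}{|x(0)|}\ge\frac{\sqrt{2\varepsilon}\,L}{26e\sqrt d\,(1+2L)^{1/d}} .$$
Now use $3L\ge1+2L=1+L/\lambda$ and $78e/\sqrt2<150$. ∎

The cancellations have a geometric source. On the $(r,b)$ space the metric is $dr^2/(1-2\varepsilon\psi)+|db|^2$, the Eisenhart lift [18] of the potential $-\varepsilon\psi$. The function $g/\Gamma$ is the Lagrangian of the same mechanical system. The identity above holds for every $L$, so the metric does not register how fast the system runs.

We can now state the main result. Let $K^\star$ be the supremum of the best achievable overshoot, taken over all targets and all admissible systems with rate $\lambda$, with $d$ unmeasured states, with coupling at most $L$, and with $\alpha_2/\alpha_1\le\kappa^2$.

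**Theorem 4.** For all $d\ge1$, $\kappa>1$ and $L,\lambda>0$,
$$\frac{\sqrt{1-\kappa^{-2}}}{370\sqrt d}\Big(1+\frac L\lambda\Big)^{1-1/d}\le K^\star\le52\kappa^5\sqrt d\,\Big(1+\frac L\lambda\Big)^{1-1/d}.$$
The lower bound holds already for time-invariant systems with $2d+1$ states and an equilibrium target.

*Proof.* The upper bound is Theorem 2. For the lower bound, rescale time and apply Theorem 3 with $\varepsilon=(1-\kappa^{-2})/6$. Its metrics satisfy
$$\frac{\alpha_2}{\alpha_1}=\frac{1+3\varepsilon}{1-3\varepsilon}\le\frac1{1-6\varepsilon}=\kappa^2 .\qquad∎$$

In particular, Theorem 1 has no analogue for any $d\ge2$.

## VII. The Case of Constant Metrics

If $W_o$ is independent of $x$, then so is $H$, and $w=\xi-Hy$ obeys
$$\dot w=(I-HC)\big(f(w+Hy)+Bu\big)-\dot Hy .$$
All our reset rules use only $\xi$, $z$, the other observers and time. So in this case neither controller differentiates the output.

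The metric $W_c$ in Theorem 3 depends on the state, whereas the computations in [1] use constant metrics. These also permit large overshoot, at least for $d\ge3$.

**Theorem 5.** Let $d\ge3$, $L>0$ and $0<\varepsilon\le\frac16$. There is a globally Lipschitz system (16) with coupling at most $L$ that is admissible with rate $\lambda=\frac12$, with $W_o=I$ and a constant $W_c$ satisfying $\|W_c-I\|\le\varepsilon$. For this system every controller has overshoot at least
$$\frac\varepsilon{850\sqrt d}\,(1+L/\lambda)^{1-2/d}.$$

*Proof.* Let $\phi(v)=\sqrt{1+|v|^2}-1$, and take
$$g=L\big(\psi(b)+\phi(v)\big),\qquad\Gamma=\frac{4L^2}\varepsilon,\qquad W_c=\begin{bmatrix}1&0&0\\0&I&-\varepsilon I\\0&-\varepsilon I&I\end{bmatrix}.$$
For $\eta=(\eta_r,\eta_b,0)$,
$$\eta'AW_c\eta=-|\eta|^2-4L^2|\eta_b|^2+L\eta_r(\nabla\psi-\varepsilon\nabla\phi)'\eta_b\le-\tfrac34|\eta|^2,$$
because $2L|\eta_r||\eta_b|\le4L^2|\eta_b|^2+\frac14\eta_r^2$. This proves (17).

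The claimed bound is trivial for $L<1$, so let $L\ge1$. For $|b|\ge2$ we have $g=L\sqrt{1+|v|^2}$, so Lemma 4 applies with $\beta=\varepsilon/(4L)$. Take $N=\lceil(1+L)^{2/d}\rceil\le2(1+2L)^{2/d}$. Then $N^d-1\ge L^2$, and
$$\frac{|x(t)|}{|x(0)|}\ge\frac{\varepsilon L}{104e\sqrt d\,(1+2L)^{2/d}} .$$
Conclude using $3L\ge1+2L$ and $312e<850$. ∎

For constant metrics and $d\ge2$, the exponent therefore lies between $1-2/d$ and $1-1/d$. We have not determined its value in this subclass.

## VIII. Conclusions

For systems with control and observer contraction metrics and geodesically convex fibres, the worst-case overshoot of the best output feedback has order $(1+L/\lambda)^{1-1/d}$. With one unmeasured state, the metric bounds alone limit the transient, whatever the growth of the nonlinearity. With two or more they do not, even when both metrics are nearly the identity.

The lower bounds apply to all causal controllers with exact measurements. The upper bounds use exact measurements and possibly frequent resets, and we make no claim about their robustness to noise. It remains open whether smooth controllers attain the same order, and whether constant metrics give bounded overshoot when $d=2$.
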